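# The Price of Instance-Optimal Fairness Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness monitor watches one run of an unknown Markov chain and reports confidence intervals for an arithmetic expression over the transition probabilities. We ask how much longer a general-purpose monitor must watch in order to match the best sound monitor tailored to the given specification and the given system. For specifications of degree $d$ over $k$ transitions, we construct a monitor that needs only $O(d^2(\sqrt k+\log d))$ times as many observations, after a burn-in, to come within a factor of four of the optimal width. It uses linear time and space in the size of the expression. We then show that this slowdown is essentially the best that efficient monitors can achieve. If tensor PCA is hard, no polynomial-time monitor has slowdown $O(d^2k^{1/2-\epsilon})$, and the exponent of $d$ is already optimal if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Without limits on computation, the optimal slowdown over all degrees is $k$, up to a factor $\log^2k$.

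## 1 Introduction

Runtime verification can audit a decision-maker after deployment, without a model of it. Henzinger, Karimi, Kueffner, and Mallik [13] formalized such audits for systems that behave like unknown Markov chains. They write fairness properties as *probabilistic specification expressions* (PSEs), which are arithmetic formulas over the transition probabilities. A monitor is *sound* if, on every chain, its output interval contains the value of the formula with a prescribed probability.

The difficulty is to be sound, tight, and lightweight at once. Estimating each variable separately and applying interval arithmetic [1] is cheap, but loses the dependencies between terms. The monitors of [13] therefore treat the formula as a whole, at a cost that is exponential in the worst case. Even so, their frequentist monitor can converge at the wrong rate, and their Bayesian monitor is correct only relative to a prior. How tight can a lightweight monitor be?

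We measure tightness against a demanding benchmark. Let $w^*(M,t)$ be the smallest width that *any* sound monitor achieves on the chain $M$ after $t$ observations. This competitor has unlimited resources and may be designed with $M$ and $t$ in mind. A monitor has *slowdown* $\Gamma$ if, on every chain, it reaches width $O(w^*(M,t))$ after $\Gamma t$ observations and a burn-in (Sec. 3.2). For specifications of degree $d$ over $k$ transitions, we prove the following bounds, for all constants $\epsilon,a>0$.

| Monitors | Achievable slowdown | Impossible slowdown |
|---|---|---|
| Polynomial time | $O(d^2(\sqrt k+\log d))$ | $O(d^2k^{1/2-\epsilon})$, if tensor PCA is hard; $O(d^{2-\epsilon}k^a)$, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Unrestricted | $O(k)$, for every $d$ | $o(k/\log^2k)$, for some $d$ polynomial in $k$ |

In particular, at high degree, efficient monitors need polynomially more data than inefficient ones.

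Our monitor uses Bayesian means to obtain a frequentist guarantee. It cuts the run into batches of carefully chosen unequal sizes, draws one transition matrix from the posterior of each batch, and evaluates the specification on it. The output is the smallest interval containing these values, doubled in width. The formula is never expanded, so the same monitor also handles long-run properties of chains with a known graph, without a bound on the mixing time.

Our results are theoretical. The constants are large, and we report no experiments. The proofs are collected in the appendix.

### 1.1 Motivating Examples

**Squared disparity.** In the lending example of [13], let $v_{gy}$ and $v_{\bar gy}$ be the probabilities that applicants from two groups get a loan. Consider $(v_{gy}-v_{\bar gy})^2$ for a fair bank. Squaring a confidence interval for the difference gives width $O(1/t)$. The radius of the frequentist monitor of [13] depends only on the range of the formula and the number of samples, so its width is of order $1/\sqrt t$. It therefore has no finite slowdown. Interval arithmetic gets the right rate on this formula, but not on the equivalent formula $v_{gy}^2-2v_{gy}v_{\bar gy}+v_{\bar gy}^2$. Our monitor gets the right rate on both.

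**Long-run acceptance rates.** Suppose the states record each applicant's group and credit score. The long-run acceptance rate of group $g$ is $\sum_{i\in g}\pi_iv_{iy}/\sum_{i\in g}\pi_i$, where $\pi$ is the stationary distribution. As a function of the transition probabilities, this can have exponentially many monomials. It is easy to evaluate on a given matrix, and our monitor needs nothing else.

### 1.2 Related Work

Fairness monitoring began with [1] and was extended to Markov chains [13], partial observations [15], and time-uniform guarantees [14]. The monitor for general PSEs in [14] still has exponential cost, and the survey [7] leaves open how to compare the quality of monitors. Related statistical results include confidence sequences for Markov decision processes [19], asymptotically optimal sequential tests for Markov chains [24], and empirical intervals for stationary distributions [17]. We know of no earlier efficient monitor that competes with all sound monitors, nor of lower bounds for this task.

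In statistics, local benchmarks like $w^*$ were studied by Cai, Low, and Xia [6]. The failure of linearization at singular points is well known [11]. Optimizing over a confidence region avoids it (see, e.g., [3]), but is intractable for general formulas. Computational barriers for confidence sets were recently shown in robust statistics, in the statistical query model [9].

The closest method to ours is the HulC [18], which outputs the convex hull of batch estimates. It needs a bound on their median bias. No useful bound holds in our first example, where every plug-in estimate lies above or at the true value. We replace this requirement by extrapolation to zero noise, an idea familiar from SIMEX [8]. The factor $\sqrt k$ has the same origin as in sample amplification [2]. Our lower bounds use partial traces [16], a rejection kernel in the style of [4], the Motzkin–Straus theorem [23], and moment matching [5,21].

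## 2 Preliminaries

We write $[c\pm r]$ for $[c-r,c+r]$ and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants. Throughout, $\delta\in(0,1/10]$ is the permitted error probability. It is treated as a constant in statements about slowdown.

### 2.1 Markov chains

A Markov chain has a finite state set $Q$, a transition matrix $M$, and an initial distribution, which we suppress. Let $N_i(t)$ be the number of departures from state $i$ in the first $t$ transitions. Let $\pi_i$ be the inverse of the expected return time to $i$.

We often use the standard *stack representation* of a run. Each state $i$ has an infinite stack of independent successors drawn from row $i$ of $M$, and each departure from $i$ pops one entry.

### 2.2 Monitors

A monitor is a randomized register machine that reads states and outputs closed intervals, possibly $\mathbb R$. Arithmetic operations, table lookups, and Poisson and gamma variates have unit cost. On a Turing machine, one would generate variates to finite precision and round the output outward. Our lower bounds are unaffected by the resulting exponentially small additive error.

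## 3 Specifications and Problem Formulation

### 3.1 Rational specifications

A specification fixes the possible successors of each state (by default, all of $Q$) and a set $I\subseteq Q$ of relevant states. For each $i\in I$, it partitions the possible successors into classes. A pair $(i,j)$ of a relevant state and one of its classes is an *edge*. It has a variable $v_{ij}$ and a probability $M_{ij}$. Let $k$ be the number of edges, and let $s_i=\sum_jv_{ij}$. Some edges are declared *guarded*, meaning that they may occur in denominators.

**Definition 1.** A *rational specification of degree $d\ge1$* is a function $\varphi=p/q$, given with a procedure for evaluating it, such that:

- $p$ and $q$ are polynomials, both homogeneous of degree $d_i$ in the variables of row $i$, where $\sum_id_i=d$;
- $q$ is a nonzero polynomial with nonnegative coefficients in the row sums $s_i$ and the guarded variables.

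A chain is *admissible* if it uses only possible successors and its guarded edges have positive probability. Then $\varphi(M)$ is defined. Note that rescaling a row does not change $\varphi$.

**Example: PSEs.** A PSE is built with $+,-,\cdot$ from constants and monomials with integer exponents. Make each successor that it mentions a class, and put the remaining successors in one more class. Replace $v_{ij}$ by $v_{ij}/s_i$, and guard the inverted variables. Degrees at most add under $+,-,\cdot$. So a PSE with $n$ operators is a rational specification with $d\le n+1$ and $k\le2(n+1)$. For a polynomial in the variables of one row, $d$ is the usual degree.

**Example: Long-run properties.** Fix a strongly connected graph and guard all its edges. By the Markov chain tree theorem, $\pi_i=s_i\tau_i/\sum_js_j\tau_j$, where $\tau_i$ sums the weights of the spanning trees directed toward $i$. This has degree $|Q|$. Formulas in stationary and transition probabilities are then rational specifications, provided they divide only by subtraction-free expressions.

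### 3.2 The monitoring problem

A monitor is *sound* if, for every admissible chain and every time $t$, its output at time $t$ contains $\varphi(M)$ with probability at least $1-\delta$. This is the frequentist requirement of [13].

The *optimal width* $w^*(M,t)$ is the infimum of all $w$ such that some sound monitor, run on $M$, has width at most $w$ at time $t$ with probability at least $1/2$.

Waiting longer helps only if the relevant states recur. Let $H=H(M)$ be the least number such that:

- from every reachable state, the expected time until the next visit to any given $i\in I$ is at most $H$;
- every guarded edge satisfies $\pi_iM_{ij}\ge1/H$.

Monitors do not know $H$. An edge is *rare at time $t$* if $\pi_iM_{ij}t<1$.

**Definition 2 (Slowdown).** A construction of sound monitors has *slowdown* $\Gamma(d,k)$ if there are a constant $c$ and a polynomial $b$ with the following property. Take a specification of encoding length $n\ge d,k$, an admissible chain with $H<\infty$, and a time $t$ at which no edge is rare. Then at every time
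$$T\ge\Gamma(d,k)\,t+b(n)H,$$
the output has width at most $c\,w^*(M,t)$ with probability at least $1/2$. The construction is *polynomial-time* if its first $T$ outputs can be computed in randomized time polynomial in $n$ and $T$.

**Problem 1.** Determine the least slowdown of polynomial-time constructions, and of unrestricted ones.

## 4 Instance-Optimal Monitoring

### 4.1 The Main Principle

Fix intensities $\lambda_i>0$ for $i\in I$. A *draw at noise level* $x\in(0,1]$ is obtained in two steps. First, observe a Poisson number of departures from each $i$, with mean $\lambda_i/x^2$. The resulting edge counts $c_{ij}$ are independent, with law $\mathrm{Poi}(\lambda_iM_{ij}/x^2)$. Second, sample each row of a matrix $M'$ from the Dirichlet distribution with parameters $(c_{ij}+\frac12)_j$. This is the posterior under the Jeffreys prior.

**Draws are Gaussian perturbations.** The first lemma restates the classical representation of the noncentral chi-square law as a Poisson mixture.

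**Lemma 1.** *Let $g\in\mathbb R^k$ be standard Gaussian, and put*
$$y_{ij}(x)=\Big(\sqrt{M_{ij}}+\frac{x\,g_{ij}}{\sqrt{2\lambda_i}}\Big)^2.$$
*A draw at level $x$ has the law of $y(x)$ with its rows normalized.*

**Soundness by extrapolation.** For fixed $g$, the curve $y(x)$ is quadratic and passes through $M$ at $x=0$. Level $0$ would take infinitely many observations, but it can be reached by extrapolation. We use the levels
$$x_a=\cos\frac{(2a-1)\pi}{8d},\qquad a=1,\dots,2d.$$
The numbers $\pm x_a$ are the zeros of the Chebyshev polynomial $T_{4d}$, so
$$\sum_a x_a^{-2}=-\frac{T_{4d}''(0)}{2T_{4d}(0)}=8d^2.\tag{1}$$
Different draws lie on different curves, so the monitor cannot carry out the extrapolation. We show instead that the hull of the observed values also contains the values of $\varphi$ at all points $\pm x_a$ of *some* single curve. The extrapolation then happens only in the proof. Put
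$$L=\lceil8\ln(2/\delta)\rceil,\qquad B=72d^2k+L.$$

**Lemma 2 (Extrapolation).** *Suppose $\lambda_i\ge B$ for all $i\in I$, and $\lambda_iM_{ij}\ge B$ for all guarded edges. Take $L$ independent draws at each level $x_a$. Let $[\mu\pm\rho]$ be the smallest interval containing their $\varphi$-values. Then $\varphi(M)\in[\mu\pm2\rho]$ with probability at least $1-\delta$.*

**Tightness by indistinguishability.** Suppose a competitor outputs short intervals on $M$. Then it can tell $M$ from every chain on which $\varphi$ has a very different value. We show that it cannot tell $M$ from a typical draw based on about $\sqrt k$ times more data. Such a draw is far from $M$, but in a random direction, which the competitor cannot anticipate.

**Lemma 3 (Indistinguishability).** *Let $H<\infty$ and $w>w^*(M,t)$, and let $z$ edges be rare at time $t$. Put $t'=t+\lceil12H\ln(80k)\rceil$. Suppose $\lambda_i\ge4\pi_it'/\varepsilon$ for all $i\in I$, where $1/\varepsilon\ge C(\sqrt k+z)$. Then a draw $M'$ at any level satisfies*
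$$\mathbb P\big(|\varphi(M')-\varphi(M)|>w\big)\le e^{-1/(64\varepsilon)}.$$

Lemma 3 costs a factor $\sqrt k$ in observations, and (1) costs a factor $d^2$.

### 4.2 Implementation of the Monitor

The monitor maintains the counters $N_i$ and works in *epochs* $[\tau,2\tau]$, for $\tau=1,2,4,\dots$

> **Algorithm 1: HullMonitor**
>
> *Batch*$(x)$: For each $i\in I$, sample a quota from $\mathrm{Poi}(\lambda_i/x^2)$. Count in $c_{ij}$ the subsequent departures from $i$, ignoring those beyond the quota. Return $c$ after the first observation at which all quotas are met.
>
> *Epoch*$(\tau)$:
> 1. Set $\lambda_i\gets N_i(\tau)/(81d^2L)$. Abort if some $\lambda_i<B$.
> 2. Set $c\gets\mathit{Batch}(1)$. Abort if $c_{ij}<2B$ for some guarded edge.
> 3. For $a=1,\dots,2d$, repeat $L$ times: set $c\gets\mathit{Batch}(x_a)$, sample $M'$ from the posterior given $c$, and update the running minimum and maximum of $\varphi(M')$.
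> 4. If these are $\mu-\rho$ and $\mu+\rho$, the result is $[\mu\pm2\rho]$.
>
> The result is $\mathbb R$ if the epoch aborts or is unfinished at time $2\tau$. It is output at all times $T\in[2\tau,4\tau)$. Before time $2$, the output is $\mathbb R$.

Each epoch fixes its sample sizes before it reads its data. This is why the randomness of the visit counts does not affect soundness.

**Theorem 1 (Correctness).** *Alg. 1 is sound for every rational specification. No recurrence or mixing assumption is needed.*

**Theorem 2 (Computational resources).** *Alg. 1 uses $O(k)$ registers, plus the space for one evaluation of $\varphi$. In each epoch, $O(d\log(1/\delta))$ steps take time $O(k)$ plus at most one evaluation, and all other steps take constant time. For a PSE with $n$ operators, it uses $O(n)$ registers and $O(n)$ time per step.*

**Theorem 3 (Convergence speed).** *Let $M$ be admissible with $H<\infty$, and let $z$ edges be rare at time $t$. At every time*
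$$T\ \ge\ C\,d^2\ln\tfrac1\delta\,\Big[\big(\sqrt k+z+\ln\tfrac d\delta\big)\,t+d^2k\ln\tfrac k\delta\cdot H\Big],$$
*the output of Alg. 1 has width at most $4w^*(M,t)$ with probability at least $1-\delta$. In particular, its slowdown is $O(d^2(\sqrt k+\log d))$.*

Since $z\le k$, the factor multiplying $t$ stays polynomial even when unguarded edges have probability zero.

## 5 Limits of Monitoring

### 5.1 The Main Principle

A competitor can cheaply certify that the system lies in a small ball around a given chain. With unlimited computation, it then knows the range of $\varphi$ on that ball. A polynomial of degree $d$ can hide a peak in a region whose radius is $d$ times smaller. An efficient monitor cannot rule out such a peak until its observations are precise enough to help locate it.

To hide the peak as well as possible, we use tensor PCA [22]. The following hypothesis is standard; see [20] for evidence.

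**Assumption 1 (Tensor PCA).** Fix $D\ge3$ and $\kappa>0$. Let $\xi$ be uniform in $\{\pm1\}^m$, and let $Z\in(\mathbb R^m)^{\otimes D}$ have independent standard Gaussian entries. No randomized polynomial-time algorithm distinguishes $Z$ from $m^{-D/4-\kappa}\xi^{\otimes D}+Z$ with advantage $1/4$ for all large $m$.

The main obstacle in the reduction is that the monitor must be fed a run of a chain that depends on the unknown $\xi$. We build the specification from the tensor entries with distinct indices. The entries with repeated indices contain just enough information to simulate the run.

### 5.2 Results

The lower bounds below hold already for division-free PSEs over the transitions of a single state.

**Theorem 4 (Optimality of the slowdown).** *Under Assump. 1, for every $\epsilon>0$, no polynomial-time construction has slowdown $O(d^2k^{1/2-\epsilon})$. For every fixed $\gamma\ge0$, this is witnessed by specifications with $d=\Theta(k^\gamma)$.*

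**Theorem 5 (Worst-case hardness).** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then no polynomial-time construction has slowdown $O(d^{2-\epsilon}k^a)$, for any $\epsilon,a>0$. If formulas may also contain one $\max$ operator, no polynomial-time construction has slowdown polynomial in the length of the formula.*

Thus the extension by $\min$ and $\max$ suggested in [13] cannot be both efficient and instance-optimal.

**Theorem 6 (Unrestricted monitors).** *Some construction has slowdown $O(k)$ for all degrees. Every construction has slowdown $\Omega(k/\log^2k)$ on some PSEs of size polynomial in $k$.*

## 6 Conclusion

One lightweight monitor competes with all sound monitors, on every rational specification and every admissible chain whose relevant states recur. Its slowdown of about $d^2\sqrt k$ is optimal for polynomial-time monitors, up to a factor $k^{o(1)}$, if tensor PCA is hard.

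Several questions remain. We do not know whether the term $z$ in Thm. 3 is necessary, or whether Thm. 4 follows from a worst-case assumption. The unrestricted slowdown at small degree is also open. In practice, Alg. 1 should run beside a conventional monitor, each with error $\delta/2$, and their outputs should be intersected.

## A Appendices

### A.1 Technical Preliminaries

We use four standard facts.

- **(F1)** [12] A real polynomial of degree $n<N$ that is bounded by $1$ in absolute value at the zeros of $T_N$ is bounded by $1/\cos\frac{n\pi}{2N}$ on $[-1,1]$.
- **(F2)** The squared Hellinger distance $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is at most $2$, convex in each argument, and subadditive over products. It satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$ and $\mathrm{Hel}^2(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le(\sqrt u-\sqrt{u'})^2$.
- **(F3)** $\mathbb P(\mathrm{Poi}(u)\ge2u)\le e^{-u/3}$ and $\mathbb P(\mathrm{Poi}(u)\le u/2)\le e^{-u/8}$.
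- **(F4)** If $A$ is $\sigma$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(A(g)\le\mathbb EA(g)-r)\le e^{-r^2/(2\sigma^2)}$.

**Lemma 4 (Visit counts).** *Let $H<\infty$ and $i\in I$. From any reachable state, and for every integer $s\ge1$,*
$$\mathbb P\big(N_i(s)\notin[\pi_is/2,\,2\pi_is]\big)\le3e^{-s/(12H)}.$$

*Proof.* Let $R\ge1$ be the time of the next visit to $i$. We have $R^n\le n\sum_{r=0}^{R-1}(R-r)^{n-1}$. The Markov property and induction give $\mathbb ER^n\le n!\,H^{n-1}\mathbb ER$ from every reachable state.

Put $a=1/(4H)$. The time $R_0\ge0$ of the first visit then satisfies $\mathbb Ee^{aR_0}\le4/3$. A return time has mean $1/\pi_i\le H$, and satisfies
$$\mathbb Ee^{aR}\le e^{4a/(3\pi_i)},\qquad \mathbb Ee^{-aR}\le e^{-3a/(4\pi_i)}.$$
If $N_i(s)<\pi_is/2$, the first visit and $\lceil\pi_is/2\rceil-1$ returns take at least $s$ steps. By Markov's inequality, this has probability at most $\frac43e^{-as/3}$. If $N_i(s)>2\pi_is$, then $\lfloor2\pi_is\rfloor$ returns take fewer than $s$ steps. This has probability at most $e^{3/16}e^{-as/2}$. Add the two bounds. ∎

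**Lemma 5 (Poisson mixtures).** *Let $g$ be a standard Gaussian, $u\ge0$, and $\eta>0$. Let $\bar P$ be the mixture of $\mathrm{Poi}((\sqrt u+\eta g)^2)$ over $g$. Then $\mathrm{Hel}^2(\bar P,\mathrm{Poi}(u))\le\eta^2$. If $u\ge1$, it is also at most $C\eta^4$.*

*Proof.* The first bound follows from (F2). For the second, the event $|\eta g|>1$ has probability at most $3\eta^4$. By convexity, it suffices to treat the mixture conditioned on $|\eta g|\le1$. Under this conditioning, put
$$V=\frac{(\sqrt u+\eta g)^2-u}{\sqrt u}=2\eta g+\frac{\eta^2g^2}{\sqrt u}.$$
Then $|V|\le3|\eta g|\le3$, $\;0\le\mathbb EV\le\eta^2$, and $\mathbb EV^2\le9\eta^2$. Let $V'$ be an independent copy of $V$. Summing the Poisson series shows that the $\chi^2$-divergence from $\mathrm{Poi}(u)$ equals $\mathbb Ee^{VV'}-1$. Since $e^r\le1+r+Cr^2$ for $|r|\le9$, this is at most $(\mathbb EV)^2+C(\mathbb EV^2)^2=O(\eta^4)$. ∎

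### A.2 The Monitor: Detailed Proofs

**Proof of Lem. 1.** A Dirichlet vector is a normalized vector of independent gamma variables. If $c\sim\mathrm{Poi}(u)$, a gamma variable of shape $c+\frac12$ has Laplace transform $(1+r)^{-1/2}e^{-ur/(1+r)}$. So does $(\sqrt u+g/\sqrt2)^2$. For $u=\lambda_iM_{ij}/x^2$, the latter equals $(\lambda_i/x^2)\,y_{ij}(x)$. The factor $\lambda_i/x^2$ cancels when row $i$ is normalized. ∎

**Proof of Lem. 2.** Put $F_a=\varphi(y(x_a))$, which is almost surely defined. Let
$$U^+=\inf\Big\{u:\sum_a\mathbb P(F_a>u)\le\tfrac18\Big\}.$$
Then $\sum_a\mathbb P(F_a>U^+)\le\frac18\le\sum_a\mathbb P(F_a\ge U^+)$. Define $U^-$ symmetrically for the lower tails.

By Lem. 1 and independence, all observed values lie below $U^+$ with probability at most $e^{-L/8}\le\delta/2$. The same argument applies to $U^-$. So, with probability at least $1-\delta$,
$$\mu-\rho\le U^-\quad\text{and}\quad U^+\le\mu+\rho.\tag{2}$$

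Next we find one good curve. Since $y(-x)$ and $y(x)$ have the same law, the probability that one of the $4d$ values $\varphi(y(\pm x_a))$ exceeds $U^+$ or falls below $U^-$ is at most $1/2$. Also $\mathbb P(\|g\|^2>4k)\le1/4$. Fix a vector $g$ for which neither event occurs.

Let $|x|\le1$. By the hypotheses on $\lambda$, each guarded entry and each row sum of $y(x)$ is at most $(1+\sqrt{2k/B})^2$ times its value at $x=0$. The polynomial $q$ has degree $d$ and nonnegative coefficients in these quantities. Hence
$$q(y(x))\le\big(1+\tfrac1{6d}\big)^{2d}q(M)\le\sqrt2\,q(M).$$

Now assume (2). The polynomial $r(x)=p(y(x))-\mu\,q(y(x))$ has degree at most $2d$. At each zero of $T_{4d}$ it satisfies
$$|r(x)|=|\varphi(y(x))-\mu|\;q(y(x))\le\sqrt2\,\rho\,q(M).$$
By (F1), $|r(0)|\le2\rho\,q(M)$. Since $r(0)=(\varphi(M)-\mu)\,q(M)$ and $q(M)>0$, the lemma follows. ∎

**Proof of Lem. 3.** Fix a sound competitor that has width at most $w$ on $M$ at time $t$ with probability at least $1/2$. We turn it into a randomized test on arrays of edge counts.

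Given counts, arrange the symbols of each row $i\in I$ in a uniformly shuffled stack. Refine each class to a successor using the conditional law under $M$, or using any fixed member if the class has probability zero. Simulate $t$ transitions from these stacks, using $M$ outside $I$. Reject if a stack runs out. Otherwise, accept if the competitor's output has width at most $w$ and contains $\varphi(M)$.

Put $\nu_i=4\pi_it'$. For $y\in[0,\infty)^k$, let $\alpha(y)$ be the acceptance probability when the counts are independent with laws $\mathrm{Poi}(\nu_iy_{ij})$. The stacks then have Poisson lengths and independent entries drawn from the normalized rows of $y$. The function $\alpha$ has three properties.

**(a)** $\alpha(M)\ge0.35$. By Lem. 4 and (F3), each $N_i(t)$ is at most $2\pi_it'$ and each stack has at least that length, except with probability $4ke^{-t'/(12H)}\le0.05$. Thus $\alpha(M)\ge\frac12-\delta-0.05$.

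**(b)** If the normalization of $y$ is admissible and $|\varphi(y)-\varphi(M)|>w$, then $\alpha(y)\le0.1$. Indeed, an accepted interval misses $\varphi(y)$, and the competitor is sound on the simulated chain.

**(c)** $|\alpha(y)-\alpha(y')|^2\le\sum_{ij}\nu_i\big(\sqrt{y_{ij}}-\sqrt{y'_{ij}}\big)^2$, by (F2).

Let $A(g)=\alpha(y(x))$. We have
$$\nu_iy_{ij}(x)=\big(\sqrt{\nu_iM_{ij}}+\eta_ig_{ij}\big)^2,\qquad\eta_i^2=\frac{x^2\nu_i}{2\lambda_i}\le\frac\varepsilon2.$$
By (c), $A$ is $\sqrt{\varepsilon/2}$-Lipschitz. Its mean is the acceptance probability under a product of the mixtures of Lem. 5. Edges that are not rare have $\nu_iM_{ij}\ge1$, so
$$|\mathbb EA-\alpha(M)|^2\le z\varepsilon/2+O(k\varepsilon^2)\le1/64,$$
if the constant in the lemma is large enough. By (a), $\mathbb EA\ge0.225$. By (b), the event $|\varphi(y(x))-\varphi(M)|>w$ almost surely implies $A\le\mathbb EA-\frac18$. Apply (F4) and Lem. 1. ∎

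**Proof of Thm. 1.** The output at a given time comes from one fixed epoch. Condition on the history at its start, which fixes $\lambda$.

Give each batch its own stack for each state. Generate each counted departure from that stack, and all other departures independently. Whether a departure is counted is decided before it occurs, so the run has the correct law. The quotas and stacks define counts and draws for *all* batches, including those that are never finished. These *ideal* counts and draws are independent across batches and have the laws of Sec. 4.1. The result of the epoch is either $\mathbb R$ or the result computed from them.

If some $\lambda_i<B$, the result is $\mathbb R$. If some guarded edge has $\lambda_iM_{ij}<B$, Step 2 is passed with probability at most $e^{-B/3}\le\delta$, by (F3). In the remaining case, Lem. 2 applies. ∎

**Proof of Thm. 2.** Only one batch is active at a time. The monitor stores $N_i$, $\lambda_i$, the quotas, the counts $c_{ij}$, and a constant number of other values, including the number of unmet quotas. The levels $x_a$ are generated by the three-term recurrence for cosines. An ordinary step changes a constant number of registers. The other steps are the start of the epoch and the ends of its $2dL+1$ batches. ∎

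**Proof of Thm. 3.** Let $w>w^*(M,t)$. The output at time $T$ comes from an epoch with $\tau>T/4$. Put $h=\tau/(81d^2L)$ and $\varepsilon=8t'/h$. For a large enough constant in the theorem, $\varepsilon$ meets the requirement of Lem. 3, and
$$h\ge8BH,\qquad4k(2dL+2)\,e^{-h/(12H)}\le\delta/4,\qquad2dL\,e^{-1/(64\varepsilon)}\le\delta/2.$$
By Lem. 4, (F3), and the strong Markov property, the following hold except with probability $\delta/4$:

- $\pi_ih/2\le\lambda_i\le2\pi_ih$ for all $i\in I$;
- in each batch at level $x$, the quota of each $i$ is at most $4\pi_ih/x^2$;
- within $\lceil8h/x^2\rceil$ steps of the start of that batch, each $i$ is left at least $4\pi_ih/x^2$ times.

By (1), all batches then finish within $9h(1+8d^2L)\le\tau$ steps.

On the first event, $\lambda_i\ge4B$, and $\lambda_iM_{ij}\ge4B$ for guarded edges. So Step 1 is passed, and Step 2 fails with probability at most $ke^{-B/2}\le\delta/4$. On the same event, $\lambda_i\ge4\pi_it'/\varepsilon$. By Lem. 3, all $2dL$ ideal draws have values in $[\varphi(M)\pm w]$, except with probability $\delta/2$.

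Hence, with probability at least $1-\delta$, we have $\rho\le w$ and the output has width at most $4w$. Let $w$ decrease to $w^*(M,t)$. ∎

### A.3 Limits of Monitoring: Detailed Proofs

**Hub chains.** Let $Q=\{1,\dots,m\}\times\{+,-\}$, and fix an initial state $o\in Q$, the *hub*. The hub is the only relevant state, so $k=2m$. Our specifications are polynomials in
$$\theta_j=v_{o,(j,+)}-v_{o,(j,-)}.$$
In the chain $M^\theta$, the hub moves to $(j,\pm)$ with probability $\frac1{2m}\pm\frac{\theta_j}2$, and every other state moves to the hub. Thus $H\le2$. A run of length $T$ is determined by $T$ independent departures from the hub. Each has a uniform index $j$ and a sign of mean $m\theta_j$. If $T\ge m^2$, every index occurs at most $2T/m$ times among them, with probability $1-o(1)$.

Fix a construction with slowdown $\Gamma\ge1$, with $c$ and $b$ as in Def. 2. Let $R=m^{-c_0}$ and $t_R=\lceil C\ln(1/\delta)/(R^2\sqrt m)\rceil$. In the formulas below, $R$ occurs only as a constant with $O(\log m)$ bits. We can therefore choose $c_0\ge2$ so large that $t_R\ge\max(m^2,2b(n))$ for large $m$. Put $T=2\lceil\Gamma\rceil t_R$.

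**Lemma 6.** *Call an output* small *if it lies in $[0\pm(2c+1)K]$. If $|\varphi|\le K$ whenever $\|\theta\|\le R$, then on $M^0$ the output at time $T$ is small with probability at least $2/5$. For any $\varphi$ and any chain with $\varphi(M)>(2c+1)K$, it is small with probability at most $1/10$.*

*Proof.* By [10, Thm. 4], for $0<\epsilon<1$, a sample of size $O(\sqrt k\,\epsilon^{-2}\log(1/\delta))$ distinguishes, with error $\delta$, the uniform law on $k$ points from every law at Euclidean distance at least $\epsilon/\sqrt k$ from it. If $\|\theta\|>R$, the hub's row is at distance more than $R/\sqrt2$ from uniform. So we take $\epsilon=R\sqrt m$.

A competitor runs this test on the first departures from the hub. It outputs $[-K,K]$ once the test accepts, and $\mathbb R$ otherwise. It is sound on all chains, and it shows that $w^*(M^0,t_R)\le2K$. No edge of $M^0$ is rare at time $t_R$. So, with probability at least $\frac12-\delta$, our monitor's output at time $T$ has width at most $2cK$ and contains $\varphi(M^0)$. The second claim is soundness. ∎

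**The window.** For odd $\ell$ and $x=\|\theta\|/R\le1$, let
$$W(\theta)=\frac{\sin(\ell\arcsin x)}x=\pm\frac{T_\ell(x)}x.$$
This is a polynomial in $\theta$ of degree $\ell-1$, with a formula of length polynomial in $\ell$ and $m$. It satisfies $|W|\le1/x$ for $x\le1$, and $W\ge\ell/2$ for $x\le1/\ell$.

**Proof of Thm. 4.** Suppose $\Gamma=O(d^2k^{1/2-\epsilon})$, where we may assume $\epsilon\le\frac12$. Put $\kappa=\epsilon/5$. Choose an odd $D$ with $(D-1)\kappa\ge2$, and an odd $\ell=\Theta(m^\gamma)$. Let $Y$ be the input tensor of Assump. 1.

*Step 1: The specification.* Put
$$f(u)=\sum_{j_1,\dots,j_D\text{ distinct}}\operatorname{sign}(Y_{j_1\dots j_D})\,u_{j_1}\cdots u_{j_D},\qquad\varphi=f(\theta/R)\,W(\theta)^D.$$
This PSE has polynomial length and degree $d=D\ell$.

In the null case, the coefficients of $f$ are independent fair signs. At any fixed $D$ unit vectors, the associated multilinear form exceeds $m/2$ in absolute value with probability at most $2e^{-m^2/8}$. Its norm is at most twice its maximum over a product of $\frac1{2D}$-nets, which has at most $(1+4D)^{mD}$ points. So, with probability $1-o(1)$, we have $|f(u)|\le m\|u\|^D$ for all $u$. Then $|\varphi|\le m$ whenever $\|\theta\|\le R$.

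In the planted case, $f(\xi/\sqrt m)$ has mean $\Theta(m^{D/4-\kappa})$ and variance at most $1$. Let
$$\theta^*=x^*R\,\xi/\sqrt m,\qquad x^*=m^{-1/4+\kappa}/\ell.$$
With probability $1-o(1)$,
$$\varphi(\theta^*)\ge f(\xi/\sqrt m)\,(x^*\ell/2)^D=\Omega(m^{(D-1)\kappa})=\Omega(m^2).$$

*Step 2: Weak hints.* Put $r=(D-1)/2$, and let $\sigma_j$ be the sign of
$$m^{-r/2}\sum_{j_1,\dots,j_r}Y_{j\,j_1j_1\dots j_rj_r}.$$
These sums use disjoint entries, none of which occurs in $f$. Given $\xi$, the signs $\sigma_j$ are therefore independent of each other and of $f$. In the null case they are fair. In the planted case, the sum is Gaussian with variance $1$ and mean $m^{-1/4-\kappa}\xi_j$. Hence $\mathbb E\sigma_j=\zeta\xi_j$ for a known $\zeta=\Theta(m^{-1/4-\kappa})$.

*Step 3: Simulating the run.* Sample $T$ uniform indices, and let $n_j$ count the occurrences of $j$. We may assume that all $n_j\le2T/m$. Under $M^{\theta^*}$, the signs attached to $j$ have mean $a\xi_j$, where $a=x^*R\sqrt m$. The assumed slowdown gives
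$$n_ja^2\le2T(x^*R)^2=O(\Gamma m^{-1+2\kappa}/\ell^2)=O(m^{-1/2-3\kappa}).\tag{3}$$

Let $P_\pm$ be the law of $n_j$ independent signs of mean $\pm a$, and let $\bar P=(P_++P_-)/2$. For a word $\omega$ with sum $S(\omega)$,
$$P_\pm(\omega)=\bar P(\omega)\big(1\pm\psi(\omega)\big),\qquad\psi(\omega)=\tanh\big(S(\omega)\operatorname{artanh}a\big).$$
Let $\tilde\psi$ be $\psi/\zeta$ clipped to $[-1,1]$. Sample $\omega\sim\bar P$. Keep it with probability $(1+\sigma_j\tilde\psi(\omega))/2$, and negate it otherwise. Attach the resulting signs to the occurrences of $j$. Since $\bar P$ is even and $\tilde\psi$ is odd, their law given $\sigma_j$ is $\bar P\cdot(1+\sigma_j\tilde\psi)$.

In the planted case, averaging over $\sigma_j$ gives $\bar P\cdot(1+\xi_j\zeta\tilde\psi)$. This agrees with $P_{\xi_j}$ except where $|\psi|>\zeta$. By (3), $n_ja^2\le\zeta/4$ for large $m$. Hoeffding's inequality then bounds the total variation error by
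$$P_+\big(|S|>\zeta/(2a)\big)\le2\exp\Big(-\frac{\zeta^2}{32n_ja^2}\Big)=e^{-\Omega(m^\kappa)}.$$
So, given $\xi$ and $f$, the simulated run is within total variation distance $o(1)$ of a run of $M^{\theta^*}$.

In the null case, the signs have law $\bar P$. Its $\chi^2$-divergence from fair signs is
$$\tfrac12\big[(1+a^2)^{n_j}+(1-a^2)^{n_j}\big]-1\le(n_ja^2)^2.$$
By (3), these divergences sum to $O(m^{-6\kappa})$. So, given $f$, the simulated run is within distance $o(1)$ of a run of $M^0$.

*Step 4: The test.* Run the monitor for $\varphi$ on the simulated run. This takes polynomial time. By Lem. 6 with $K=m$, its output is small with probability at least $\frac25-o(1)$ in the null case, and at most $\frac1{10}+o(1)$ in the planted case. This contradicts Assump. 1. ∎

**Proof of Thm. 5.** Let $A$ be the adjacency matrix of a graph on $m$ vertices. We decide whether it has a clique of size $r\ge3$. Put
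$$G(u)=\frac{r-1}{r-2}\sum_{j,j'}A_{jj'}\,u_j^2u_{j'}^2.$$
The Motzkin–Straus theorem [23] states that the maximum of $v^\top Av$ over probability vectors is $1-1/\omega$, where $\omega$ is the clique number. So $0\le G(u)\le\|u\|^4$ if there is no $r$-clique. If $u$ is a multiple of the indicator vector of an $r$-clique, then $G(u)\ge(1+m^{-2})\|u\|^4$.

Let $\varphi=\big(G(\theta/R)\,W(\theta)^4\big)^{m^3}$, which has degree $4\ell m^3$. Without an $r$-clique, $|\varphi|\le1$ whenever $\|\theta\|\le R$. With one, let $\theta^*$ be the multiple of its indicator vector with norm $R\sin\frac\pi{2\ell}$. Then $\varphi(\theta^*)\ge2^m$.

One departure under $M^{\theta^*}$ has $\chi^2$-divergence $m\|\theta^*\|^2$ from one under $M^0$, and
$$Tm\|\theta^*\|^2=O(\Gamma\sqrt m/\ell^2).$$
If $\Gamma=O(d^{2-\epsilon}k^a)$, this is $o(1)$ for an odd $\ell$ of sufficiently large polynomial size. The two runs of length $T$ are then at distance $o(1)$. Run the monitor on a simulated run of $M^0$. By Lem. 6 with $K=1$, its output is small with probability at least $\frac25$ without a clique, and at most $\frac1{10}+o(1)$ with one. Repetition puts Clique in $\mathsf{BPP}$.

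For the second claim, use $\varphi=2^m\max\{0,\,G(\theta)-\|\theta\|^4\}$. Without a clique, $\varphi$ is identically zero and $w^*=0$. At some polynomial time $T$, the output on $M^0$ then lies in $[-1,1]$ with probability at least $\frac25$. With a clique, scale $\theta^*$ to norm $1/(mT)$. For large $m$ we have $\varphi(\theta^*)>1$, and the two runs are again at distance $o(1)$. The same test decides Clique. ∎

**Proof of Thm. 6.** *Upper bound.* In each epoch, set $\lambda_i=N_i(\tau)/9$ and run a single batch at level $1$. Output the closed hull of the values $\varphi(M')$ over all admissible $M'$ with
$$\sum_{ij}\Big(\sqrt{c_{ij}}-\sqrt{\lambda_iM'_{ij}}\Big)^2\le k/\delta.$$
Output $\mathbb R$ if the batch is unfinished or there is no such $M'$. For $c\sim\mathrm{Poi}(u)$ we have $\mathbb E(\sqrt c-\sqrt u)^2\le1$. By Markov's inequality, $M$ satisfies the constraint for the ideal counts with probability at least $1-\delta$. So the monitor is sound.

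Let $w>w^*(M,t)$ and $\tau\ge Ckt'/\delta$. As in the proof of Thm. 3, with probability at least $0.9$ the batch finishes and $\nu_i/\lambda_i<\delta/(64k)$ for all $i$. Suppose that, in addition, $M$ and $M'$ both satisfy the constraint. The triangle inequality and property (c) give $|\alpha(M')-\alpha(M)|<\frac14$. By (a) and (b), $|\varphi(M')-\varphi(M)|\le w$. So the width is at most $2w$ with probability at least $0.8$.

*Lower bound.* Put $r=2\lceil\log_2m\rceil$. There are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ that have the same moments up to order $r$, and whose first absolute moments are $\beta$ and $\beta+\Delta$ with $\Delta=\Omega(1/r)$ [5,21]. Let $\eta$ be a small inverse power of $m$. Put $u=m\theta/\eta$ and $S(u)=\frac1m\sum_j|u_j|$.

Approximate $|\cdot|$ and a ramp function by polynomials, using Jackson's theorem, and compose them. This gives a PSE $\varphi$ of polynomial length such that, whenever $\|u\|_\infty\le m$,
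$$S(u)\ge\beta+\Delta/2\ \Rightarrow\ |\varphi|\le1/m,\qquad S(u)\le\beta+\Delta/4\ \Rightarrow\ \varphi\ge1/2.$$

Fix $u^*\in[-1,1]^m$ with $S(u^*)\ge\beta+3\Delta/4$. By Hoeffding's inequality, $t=\Theta(\eta^{-2}\log^2m)$ steps let a competitor estimate, with error probability $\delta$:

- each $\theta_j$ to within $\eta/4$;
- the quantity $\eta^{-1}\sum_j\operatorname{sign}(u_j^*)\,\theta_j$, which is at most $S(u)$, to within $\Delta/8$.

It outputs $[0\pm1/m]$ if it has seen enough departures, the first estimates are at most $\eta/2$ in absolute value, and the last is at least $\beta+5\Delta/8$. Otherwise it outputs $\mathbb R$. This is sound, and it shows that $w^*\le2/m$ at time $t$ on the chain given by $u^*$.

Choose $\eta$ so that $t\ge\max(m^2,2b(n))$, and put $T=2\lceil\Gamma\rceil t$. Draw the coordinates of $u$ independently from $\Pi_1$ or from $\Pi_0$. With probability $1-o(1)$, $S(u)$ is within $\Delta/4$ of its mean. So the monitor's output at time $T$ lies in $[0\pm\frac14]$ with probability at least $\frac25-o(1)$ under $\Pi_1$, and at most $\frac1{10}+o(1)$ under $\Pi_0$.

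Suppose $T\le m/(8\eta^2)$. Condition on the indices of the departures. With probability $1-o(1)$, all $n_j\eta^2\le\frac14$. Under $\Pi_e$, the density of the signs attached to $j$, relative to fair signs, has Fourier coefficient $\eta^s\int u^s\,d\Pi_e$ on each set of size $s$. The coefficients agree for $s\le r$. By Parseval's identity, the two laws are at total variation distance at most
$$\Big(\sum_{s>r}(n_j\eta^2)^s\Big)^{1/2}\le2^{-r}\le m^{-2}.$$
Summing over $j$, the two runs are at distance $o(1)$, a contradiction. Hence $T>m/(8\eta^2)$, which gives $\Gamma=\Omega(k/\log^2k)$. ∎
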